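\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,geometry,hyperref}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hP}{\widehat P}
\newcommand{\hSI}{\widehat{SI}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Maximum likelihood for Sobol' and Cram\'er-von Mises indices under the Pick-Freeze design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two outputs of a Pick-Freeze experiment are conditionally i.i.d., which is stronger than being exchangeable. The usual efficient estimators of Sobol' and Cram\'er-von Mises indices maximize the likelihood over all exchangeable laws. We ask what happens when it is maximized over the laws that the experiment can actually produce. The resulting estimate is never below the efficient one. Suppose that $n$ pairs are drawn from a density and rounded to $m$ levels, with $m\to\infty$. We prove that maximum likelihood is consistent if and only if $m\leq n^{1/2+o(1)}$. Beyond this threshold the bias is quantized: if $n^{1+1/(r+1)}\ll m^2\ll n^{1+1/r}$ for an integer $r\geq2$, the data-supported maximum likelihood estimator of an index $SI$ converges to $SI+(1-SI)/r$, whatever the density. Below the threshold, it exceeds the empirical estimator by more than the order $n^{-1/2}$ on a dense set of models. For an inert input we find the exponent of this excess, which changes at $m=n^{1/3}$.
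\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how much of the variability of the output $Y=G(X,W)$ of a computer code is due to an input $X$, the remaining inputs $W$ being independent of $X$. The Sobol' index \cite{Sobol} does so through the conditional mean of $Y$, and the Cram\'er-von Mises index \cite{DSS,GKL} through its conditional distribution function. Both can be estimated from the \textit{Pick-Freeze} design, in which each run is paired with a second run $Y'=G(X,W')$ with the same $X$ and a fresh copy $W'$ of $W$.

\medskip

The optimality of such estimators is well understood. Janon et al.\ \cite{Janon} proved that the symmetrized empirical estimator of the Sobol' index is asymptotically efficient. Klein, Lagnoux, Nguyen and Rochet \cite{KLNR} obtained the efficiency bounds of Cram\'er-von Mises indices and showed that empirical estimators reach them under this design. They also treated Given-Data designs, for which efficient estimators are constructed in \cite{DH}.

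\medskip

In \cite{KLNR}, the Pick-Freeze model is identified with the set of all exchangeable laws of a pair. The actual model is smaller, since de Finetti's theorem fails for two variables \cite{Diaconis}. For instance, $Y$ and $Y'$ cannot be negatively correlated. This does not affect the efficiency bounds (see Section \ref{sec:eff}), but it raises a question. The efficient estimators are the nonparametric maximum likelihood estimators (MLE) of the larger model. \textit{Is the MLE of the true Pick-Freeze model efficient as well?}

\medskip

The answer is negative. On raw continuous outputs, the MLE of an index $SI$ converges to $(1+SI)/2$, in the manner of the example of Neyman and Scott \cite{NS}. This happens although the incidental parameters are integrated out, as advocated by Kiefer and Wolfowitz \cite{KW}. The standard remedy is to group the data, so we round the $n$ pairs to $m\approx n^\beta$ levels. We show that the limit is then $SI+(1-SI)/r$, where $r$ is an integer that depends on $\beta$ alone:
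\[
\begin{array}{c|ccccc}
\beta & (\frac23,\infty) & (\frac58,\frac23) & (\frac35,\frac58) & \cdots & (0,\frac12]\\[3pt]\hline
1/r & 1/2 & 1/3 & 1/4 & \cdots & 0
\end{array}
\]
This is the bias of a naive nested Monte Carlo estimator with $r$ runs per value of $X$. Only two runs were made, but the likelihood assembles groups of $r$ outputs from unrelated pairs whose rounded values happen to form a clique. For $\beta\leq1/2$ the MLE is consistent, and we show that it is still not efficient.

\medskip

We know of no earlier study of this estimator. Likelihood in latent class models of fixed size and rank is analysed in \cite{KRS}. B\u{a}descu and O'Donnell \cite{BO} consider our model on $m$ points, under the name of completely positive distributions, and show that learning it in total variation takes on the order of $m^2$ observations. That bound does not explain the failure above, since the indices can be estimated consistently however fine the grid is. Our proofs use the theorem of Motzkin and Straus \cite{MS}, whose link with complete positivity is classical \cite{dKP}. The closest deterministic result is that of Liu and Yuan \cite{LY}. They show that the diagonal weight needed to make a graph completely positive is at least the inverse of its clique number, with equality exactly when the graph has a fractional decomposition into maximum cliques. Exact fractional decompositions of homogeneous random graphs are studied in \cite{DKP,JS,Tran}. We need only approximate ones, but for an arbitrary Pick-Freeze density, and we build them directly.

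\medskip

Section \ref{sec:indices} introduces the indices and the model, and Section \ref{sec:back} gives the finite-sample properties of the MLE. The quantized bias and the consistency threshold are proved in Section \ref{sec:fine}. Section \ref{sec:coarse} deals with the rates in the consistent range. Section \ref{sec:eff} returns to efficiency and lists what remains open.

\section{Indices and model in the Pick-Freeze setting}\label{sec:indices}

\paragraph{The model}
Throughout, the output takes values in $[0,1]$. If $M$ is the conditional law of $Y$ given $X$, then $(Y,Y')$ has law $P=\E[M\otimes M]$. Any random probability measure $M$ arises from some code: let $X$ encode $M$, and apply the quantile function of $M$ to a uniform $W$. The Pick-Freeze model is therefore
\[
\mathcal P=\big\{\E[M\otimes M]: M\text{ is a random probability measure on }[0,1]\big\}.
\]
In all asymptotic statements, we assume that $P\in\mathcal P$ has a Lebesgue density $f$. It need not be smooth, bounded or positive. We write $F_Y$ for the distribution function of $Y$.

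\paragraph{Sensitivity indices}
Let $R$ be an exchangeable law with marginal $R_Y$. As in \cite{KLNR}, given test functions $T_z$ and a probability measure $Q$, we set $SI(R)=(\psi-\phi_2)/(\phi_1-\phi_2)$, where
\[
\psi=\iint T_z\otimes T_z\,dR\,dQ(z),\quad
\phi_1=\iint T_z^2\,dR_Y\,dQ(z),\quad
\phi_2=\int\Big(\int T_z\,dR_Y\Big)^2dQ(z).
\]
By an \textit{index} we mean one of the following:
\begin{itemize}
\item the Sobol' index $S$, for which $T_z(y)=y$;
\item the Cram\'er-von Mises index $\xi$, for which $T_z=\ind_{[0,z]}$ and $Q=R_Y$;
\item a generalized Cram\'er-von Mises index, for which $T_z=\ind_{[0,z]}$ and $Q$ is fixed, with $\phi_1(P)>\phi_2(P)$.
\end{itemize}
We put $SI=0$ when $\phi_1=\phi_2$. In all cases $|SI|\leq1$ and $\phi_1-\phi_2\leq1/4$.

\paragraph{Estimators}
Let $(Y_t,Y_t')$, $1\leq t\leq n$, be i.i.d.\ with law $P$. Divide $[0,1]$ into $m=m_n\to\infty$ equal cells $C_1,\dots,C_m$, with midpoints $y_1,\dots,y_m$. Let $I_t$ and $J_t$ be the labels of the cells containing $Y_t$ and $Y'_t$. We identify $m\times m$ matrices with measures on the points $(y_i,y_j)$, and functions with their vectors of values at the $y_j$. With $(e_i)$ the canonical basis, put
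\[
P_n=\frac1{2n}\sum_{t=1}^n\big(e_{I_t}e_{J_t}^\top+e_{J_t}e_{I_t}^\top\big),\qquad \mu_n=P_n\ind,\qquad\Delta_n=\diag(\mu_n).
\]
An entry $(i,j)$ is \textit{observed} if $P_n(i,j)>0$. The matrix $P_n$ is the MLE among exchangeable laws, and $SI(P_n)$ is the estimator of \cite{Janon,KLNR} applied to the rounded data. Almost surely $P_n\to P$ weakly, with uniform convergence of distribution functions. Hence $\psi$, $\phi_1$, $\phi_2$ and $SI$ at $P_n$ converge to their values at $P$.

\medskip

The rounded Pick-Freeze model is the compact convex set
\[
\mathcal P_m=\operatorname{conv}\{xx^\top: x\text{ is a probability vector in }\mathbb R^m\}.
\]
Its nonnegative multiples are the \textit{completely positive} matrices. An MLE is a maximizer $\hP$ of $\prod_tR(I_t,J_t)$ over $R\in\mathcal P_m$. Equivalently, it achieves
\[
\kappa_n=\min_{R\in\mathcal P_m}\KL(P_n,R),
\]
where $\KL$ is the Kullback-Leibler divergence. By strict concavity, all MLEs agree on the observed entries. They may differ elsewhere. We call an MLE \textit{data-supported} if it vanishes on every unobserved off-diagonal entry, and we set
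\[
\hSI=\max\{SI(\hP):\hP\text{ is an MLE}\}.
\]

\medskip

For matrices, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The Euclidean norm of a vector is $|\cdot|$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Background on maximum likelihood and cliques}\label{sec:back}

The results of this section are deterministic. The first follows from the usual gradient inequality for mixture likelihoods \cite{Lindsay}.

\begin{prop}\label{prop:order}
We have $\kappa_n\leq\log2$. For every MLE $\hP$, the matrix $D=\hP-P_n$ is positive semidefinite and $D\ind=0$. Thus $\hP$ has marginal $\mu_n$ and, whenever the denominator is positive,
\begin{equation}\label{eq:bias}
SI(\hP)-SI(P_n)=\frac{\int T_z^\top DT_z\,dQ(z)}{\phi_1(P_n)-\phi_2(P_n)}\geq0 .
\end{equation}
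\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Averaging $xx^\top$ over the vectors $x=(e_{I_t}+e_{J_t})/2$ shows that $(P_n+\Delta_n)/2\in\mathcal P_m$, so $\kappa_n\leq\log2$.

The derivative of the log-likelihood at $\hP$ towards any point of $\mathcal P_m$ is nonpositive. By homogeneity, every completely positive $R$ satisfies
\[
\sum_{(i,j)\text{ observed}}P_n(i,j)\frac{R(i,j)}{\hP(i,j)}\leq\|R\|_1 .
\]
Taking $R=\diag(h)\hP\diag(h)$ gives $h^\top Dh\geq0$ for all $h\geq0$. Also $\ind^\top D\ind=0$. For any vector $u$, the choice $h=\ind+su$ therefore gives $2s\,u^\top D\ind+s^2u^\top Du\geq0$ for all small $s$ of either sign. Hence $u^\top D\ind=0$ and $u^\top Du\geq0$.
\end{proof}

The next lemma uses the symmetrization step familiar from proofs of Tur\'an's theorem.

\begin{lem}\label{lem:support}
For each index, the value $\hSI$ is attained by a data-supported MLE.
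\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:support}]
The MLEs form a compact set on which $SI$ is continuous. Among those that maximize $SI$, choose $\hP$ with the largest trace. Suppose that $\hP(i,j)>0$ for an unobserved entry with $i\neq j$. Some mixture component $xx^\top$ of $\hP$ has $x_ix_j>0$. Replace $x$ by the two probability vectors $x+x_j(e_i-e_j)$ and $x-x_i(e_i-e_j)$, with weights proportional to $x_i$ and $x_j$. This adds a positive multiple of $(e_i-e_j)(e_i-e_j)^\top$ to $\hP$. No observed entry decreases, so the new matrix is an MLE. Its index is no smaller and its trace is larger, a contradiction.
\end{proof}

\begin{rem}\label{rem:raw}
Without rounding, take as grid the $2n$ observed values, which are distinct. The mass of $xx^\top$ on the observed entries is $2\sum_tx_{I_t}x_{J_t}\leq\frac12\sum_t(x_{I_t}+x_{J_t})^2\leq\frac12$, with equality only if $x$ is uniform on one pair. By the inequality of arithmetic and geometric means, the unique MLE is $(P_n+\Delta_n)/2$. Since $SI(\Delta_n)=1$, its index is $(1+SI(P_n))/2$.
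\end{rem}

We identify a graph on $\{1,\dots,m\}$ with a symmetric set of off-diagonal entries, and write $K_s$ for the complete graph on $s$ vertices. The theorem of Motzkin and Straus \cite{MS} states that if $H$ contains no $K_{r+1}$, then $\sum_{(i,j)\in H}x_ix_j\leq1-1/r$ for every probability vector $x$. Consequently,
\begin{equation}\label{eq:MS}
R(H)\leq\theta:=1-1/r\qquad\text{for all }R\in\mathcal P_m.
\end{equation}
We also need a form of the classical stability phenomenon for this inequality.

\begin{lem}\label{lem:stab}
Let $r\geq2$ and let $H,H'$ be edge-disjoint graphs. Assume that $H$ contains no $K_{r+1}$, even after adding any single edge of $H'$. Then, for all $R\in\mathcal P_m$ and $0<\varepsilon<1/(r(r+1))$,
\[
R(H')\leq(r+2)\varepsilon+\varepsilon^{-3}\big(\theta-R(H)\big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
By linearity we may take $R=xx^\top$. We may also assume that $\delta=\theta-R(H)\leq\varepsilon^3$, the bound being trivial otherwise. Let $d_i$ be the $x$-mass of the $H$-neighbours of $i$. Under $x$, it has mean $\bar d=R(H)$ and some variance $v$. Apply \eqref{eq:MS} to the probability vector with coordinates $x_i(1+d_i-\bar d)$:
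\[
\theta\geq\bar d+2v+\sum_{(i,j)\in H}x_ix_j(d_i-\bar d)(d_j-\bar d)\geq\bar d+v .
\]
Thus $\sum_ix_i(d_i-\theta)^2=v+\delta^2\leq2\varepsilon^3$. Call $i$ good if $d_i\geq\theta-\varepsilon$. The other vertices have total mass at most $2\varepsilon$.

For good $i$, the set $V_i$ of its non-neighbours, $i$ included, has mass at most $1/r+\varepsilon$. Since $(r-1)(1/r+\varepsilon)+2\varepsilon<1$, any good vertex $i_1$ extends greedily to a clique $i_1,\dots,i_r$ of good vertices. The sets $V_{i_1},\dots,V_{i_r}$ cover all vertices, because $H$ has no $K_{r+1}$. So the vertices lying in at least two of them have mass at most $r\varepsilon$. Every $H'$-neighbour $j$ of $i_1$ is such a vertex: it lies in $V_{i_1}$, and if it lay in no other, adding the edge $i_1j$ would create a $K_{r+1}$. Hence $R(H')\leq2\varepsilon+r\varepsilon$.
\end{proof}

\section{Fine-resolution setting}\label{sec:fine}

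\subsection{Quantization of the bias}

\begin{thm}\label{thm:stair}
Let $P\in\mathcal P$ have a density and let $r\geq2$ be an integer. Assume that
\[
\frac{m^2}{n^{1+1/(r+1)}}\to\infty\qquad\text{and, if $r\geq3$,}\qquad\frac{m^2}{n^{1+1/r}}\to0 .
\]
Then the following limits hold in probability:
\begin{itemize}
\item $\kappa_n\to\log\dfrac r{r-1}$;
\item $\big\|\hP-(1-\frac1r)P_n-\frac1r\Delta_n\big\|_1\to0$, uniformly over data-supported MLEs;
\item for every index and every choice of data-supported MLEs, both $SI(\hP)$ and $\hSI$ tend to
\[
SI(P)+\frac{1-SI(P)}r .
\]
\end{itemize}
\end{thm}

The proof rests on two lemmas, one for each condition on $m$. The first spreads the data over cliques of size $r$, weighted by the law of $r$ runs sharing the same input. This is where conditional independence is used. The variance computation is the usual one for counting extensions in a random graph \cite{Spencer}.

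\begin{lem}\label{lem:upper}
If $r\geq3$, $m\to\infty$ and $m^2=o(n^{1+1/r})$, then $\kappa_n\leq\log(1/\theta)+o_\P(1)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Put $\delta(N)=\min_{R\in\mathcal P_m}\|(\theta N-R)_+\|_1$, with the positive part taken entrywise. On probability matrices, $\delta$ is bounded by $1$ and is $1$-Lipschitz for $\|\cdot\|_1$. We first show that $\E\,\delta(P_n)\to0$.

\medskip

\textit{Step 1: bounded densities.} Suppose that $M$ has a density lying between two positive constants. Let
\[
q(i_1,\dots,i_r)=\E\prod_{a=1}^rM(C_{i_a}),\qquad p_{ij}=\E[M(C_i)M(C_j)].
\]
Then $q\leq Cm^{-r}$ and $p\geq cm^{-2}$, and every two-dimensional marginal of $q$ is $p$. Form $\binom r2$ disjoint groups of $\lfloor n/\binom r2\rfloor$ observations, indexed by the pairs $a<b$. Let $N^{ab}$ be the empirical law of $(I_t,J_t)$ in group $(a,b)$, and put $L^{ab}_{ij}=N^{ab}_{ij}/p_{ij}$. These matrices are independent, and
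\[
\E L^{ab}_{ij}=1,\qquad \E\big[L^{ab}_{ij}L^{ab}_{i'j'}\big]\leq1+\frac{Cm^2}n\ind_{\{(i,j)=(i',j')\}} .
\]
Consider the random measure $\Gamma(i_1,\dots,i_r)=q(i_1,\dots,i_r)\prod_{a<b}L^{ab}_{i_ai_b}$, with two-dimensional marginals $\Gamma^{ab}$. We have $\Gamma^{12}_{ij}=N^{12}_{ij}Z_{ij}$, where
\[
Z_{i_1i_2}=\sum_{i_3,\dots,i_r}\frac{q(i_1,\dots,i_r)}{p_{i_1i_2}}\prod_{(a,b)\neq(1,2)}L^{ab}_{i_ai_b}
\]
has mean $1$ and is independent of $N^{12}$. Two independent draws from $q(\cdot\mid i_1,i_2)$ agree in exactly $s$ of their $r-2$ free coordinates with probability at most $Cm^{-s}$. They then share $\binom{s+2}2-1=s(s+3)/2$ factors of the product. As $s+3\leq r+1$,
\[
\E Z_{ij}^2\leq1+C\sum_{s=1}^{r-2}\Big(\frac{(1+Cm^2/n)^{(r+1)/2}}m\Big)^s=1+o(1)
\]
uniformly in $(i,j)$. Here we used $m^{-1}(m^2/n)^{(r+1)/2}=(m^2/n^{1+1/r})^{r/2}$. It follows that
\[
\E\|\Gamma^{12}-N^{12}\|_1=\sum_{i,j}p_{ij}\,\E|Z_{ij}-1|\to0 .
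\]
The same holds for every pair $a<b$. In particular the mass of $\Gamma$ tends to $1$ in probability.

Let $R$ be the integral under $\Gamma$ of $xx^\top$, where $x=(e_{i_1}+\dots+e_{i_r})/r$. It is completely positive, has the same mass as $\Gamma$, and dominates $r^{-2}\sum_{a<b}(\Gamma^{ab}+(\Gamma^{ab})^\top)$ entrywise. The latter matrix is within $o_\P(1)$ of $\theta P_n$ in $\|\cdot\|_1$. Normalizing $R$ gives $\delta(P_n)\to0$ in probability, hence in mean.

\medskip

\textit{Step 2: general densities.} Let $M_\ell$ be the histogram of $M$ on $\ell$ equal bins, and put
\begin{equation}\label{eq:approx}
M'=(1-\varepsilon)M_\ell+\varepsilon\,\mathrm{Leb},\qquad P'=\E[M'\otimes M'].
\end{equation}
The density of $M'$ lies in $[\varepsilon,\ell]$, so Step 1 applies to $P'$. The density of $\E[M_\ell\otimes M_\ell]$ is the histogram of $f$, which tends to $f$ in $L^1$. Hence $d_{TV}(P,P')$ can be made arbitrarily small. Coupling the two samples optimally, pair by pair, gives $\limsup\E\,\delta(P_n)\leq2d_{TV}(P,P')$. Thus $\E\,\delta(P_n)\to0$.

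\medskip

\textit{Step 3: the likelihood.} Let $R$ attain $\delta(P_n)$ and put $R'=(1-\varepsilon)R+\varepsilon(P_n+\Delta_n)/2\in\mathcal P_m$. On the observed entries let $u=(1-R/(\theta P_n))_+\in[0,1]$. Then $\sum P_nu=\delta(P_n)/\theta$ and $R'/P_n\geq(1-u)(1-\varepsilon)\theta+u\varepsilon/2$. By convexity of $-\log$,
\[
\kappa_n\leq\KL(P_n,R')\leq\log\frac1{(1-\varepsilon)\theta}+\frac{\delta(P_n)}\theta\log\frac2\varepsilon .
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The second lemma shows that cliques of size $r+1$ are too rare to be of use. Let $\mathcal G_n$ be the graph of observed off-diagonal entries. Given a level $b$, call observation $t$ \textit{tame} if $I_t\neq J_t$ and $f(Y_t,Y_t')\leq b$. Call an edge tame if it carries a tame observation. One observation is tame and falls on a given edge with probability at most $2b/m^2$. Distinct edges need distinct observations, so
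\begin{equation}\label{eq:tame}
\P(\text{$k$ given distinct edges are all tame})\leq\rho^k,\qquad\rho=2bn/m^2 .
\end{equation}

\begin{lem}\label{lem:graph}
If $r\geq2$ and $m^2/n^{1+1/(r+1)}\to\infty$, there is a graph $H\subset\mathcal G_n$ such that $P_n(H)\to1$ in probability and the pair $H$, $H'=\mathcal G_n\setminus H$ satisfies the assumption of Lemma \ref{lem:stab}.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
The hypothesis reads $m^2(n/m^2)^{r+2}\to0$. Choose $b=b_n\to\infty$ so slowly that $m^2\rho^{r+2}\to0$. In particular $\rho\to0$. All but $o_\P(n)$ observations are tame.

Call a copy of $K_{r+1}$ in $\mathcal G_n$ bad if at most one of its edges is not tame. To count bad copies, choose one observation and $r-1$ further vertices, and require that the other $(r+2)(r-1)/2$ edges be made tame by the remaining observations. By \eqref{eq:tame}, the expected number of bad copies is at most
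\[
n\,m^{r-1}\rho^{(r+2)(r-1)/2}=n\,(m^2\rho^{r+2})^{(r-1)/2}=o(n).
\]
Let $H$ consist of the tame edges that lie in no bad copy. Only $o_\P(n)$ tame edges are discarded. The expected number of tame observations that share their edge with another tame observation is at most $n\rho=o(n)$. Hence $P_n(H)\to1$. Finally, a copy of $K_{r+1}$ in $\mathcal G_n$ with at most one edge outside $H$ would be bad and would contain an edge of $H$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
For a nonempty graph $H\subset\mathcal G_n$ and an MLE $\hP$, put $a=P_n(H)$ and $\hat a=\hP(H)$. The log-sum inequality on the complement of $H$ gives
\begin{equation}\label{eq:chain}
\kappa_n\geq a\log a+(1-a)\log(1-a)+a\log\frac1{\hat a}+a\KL\big(P_n(\cdot\mid H),\hP(\cdot\mid H)\big).
\end{equation}
Take $H$ from Lemma \ref{lem:graph}, so that $a\to1$ in probability and $\hat a\leq\theta$ by \eqref{eq:MS}. We also have $\kappa_n\leq\log(1/\theta)+o_\P(1)$, by Proposition \ref{prop:order} if $r=2$ and by Lemma \ref{lem:upper} otherwise. Therefore $\kappa_n\to\log(1/\theta)$, $\hat a\to\theta$, and the last divergence in \eqref{eq:chain} tends to $0$. These limits hold in probability, uniformly over MLEs. Pinsker's inequality and Lemma \ref{lem:stab} now yield
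\[
\sum_{(i,j)\in H}|\hP(i,j)-\theta P_n(i,j)|=o_\P(1),\qquad\hP(\mathcal G_n\setminus H)=o_\P(1).
\]
If $\hP$ is data-supported, the off-diagonal part of $\hP-\theta P_n-\Delta_n/r$ is thus $o_\P(1)$ in $\|\cdot\|_1$. The rows of this matrix sum to zero by Proposition \ref{prop:order}, so the same holds for its diagonal.

On laws with marginal $\mu_n$, the index is affine and has Lipschitz constant $1/(\phi_1(P_n)-\phi_2(P_n))=O_\P(1)$. Since $SI(\Delta_n)=1$ whenever this constant is finite, we get $SI(\hP)=\theta\,SI(P_n)+1/r+o_\P(1)$. Lemma \ref{lem:support} gives the statement for $\hSI$.
\end{proof}

\subsection{The consistency threshold}

The next result covers every sequence $m$, including the transitions between the steps, and every way of choosing among the maximizers.

\begin{thm}\label{thm:cons}
Let $P\in\mathcal P$ have a density and let $m\to\infty$. The following are equivalent.
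\begin{enumerate}
\item $\limsup\log m/\log n\leq1/2$.
\item $\|\hP-P_n\|_1\to0$ in probability, uniformly over MLEs. In particular, every MLE of every index is consistent.
\item Some choice of MLEs satisfies $\xi(\hP)\to\xi(P)$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Under item 1, Lemma \ref{lem:upper} applies for every $r\geq3$. So $\kappa_n\to0$ in probability, and Pinsker's inequality gives item 2. Clearly item 2 implies item 3. Suppose that item 1 fails, and pass to a subsequence along which $m^2\geq n^{1+\gamma}$ for some $\gamma>0$. The assertions below hold with probability tending to one, simultaneously for all MLEs.

\medskip

\textit{Step 1: mass on the diagonal.} Fix $b$ with $\P(f(Y,Y')\leq b)>3/4$, and let $H$ be the graph of tame edges. Then $P_n(H)\geq1/2$. From \eqref{eq:chain} and $\kappa_n\leq\log2$ we get $\hP(H)\geq1/16$. Fix an integer $s>(1+\gamma)/\gamma$. Since $\rho\leq2b\,m^{-2\gamma/(1+\gamma)}$, we have $m^{2s}\rho^{s^2}\to0$. So by \eqref{eq:tame}, $H$ contains no complete bipartite graph $K_{s,s}$.

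Given a probability vector $x$, draw $U_1,\dots,U_s,U'_1,\dots,U'_s$ independently from it. By two applications of Jensen's inequality, all the pairs $(U_k,U'_l)$ belong to $H$ with probability at least $(\sum_Hx_ix_j)^{s^2}$. On this event two of the $2s$ draws coincide, which has probability at most $2s^2|x|^2$. Averaging over the components of $\hP$, with Jensen's inequality again, gives
\[
\tr\hP\geq\tau:=16^{-s^2}/(2s^2).
\]

\textit{Step 2: effect on the index.} Since $\P(F_Y(Y)=F_Y(Y'))=\P(Y=Y')=0$, we can fix an integer $L$ such that the closed set $E=\{(y,y'):|F_Y(y)-F_Y(y')|\leq2/L\}$ has $P(E)<\tau/2$. Then $P_n(E)\leq\tau/2$. Moreover, each interval $\{(l-1)/L<F_Y\leq l/L\}$, $1\leq l\leq L$, has $\mu_n$-mass at least $1/(2L)$. Let $z_l$ minimize $g(z)=D([0,z]^2)\geq0$ over the grid points of the $l$-th interval, so that $\sum_lg(z_l)\leq2L\int g\,d\mu_n$.

The points $z_l$ cut $[0,1]$ into right-closed intervals $B_0,\dots,B_L$, whose squares cover the diagonal and lie in $E$. As $D$ is positive semidefinite, $D((z,z']^2)\leq2g(z)+2g(z')$. Also $g(1)=0$. Hence
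\[
\frac\tau2\leq\tr\hP-P_n(E)\leq\sum_{l=0}^LD(B_l^2)\leq4\sum_{l=1}^Lg(z_l)\leq8L\int g\,d\mu_n .
\]
By \eqref{eq:bias}, $\xi(\hP)\geq\xi(P_n)+\tau/(4L)$, and item 3 fails.
\end{proof}

\section{Coarse-resolution setting}\label{sec:coarse}

\subsection{Loss of the parametric rate}

Say that $P\in\mathcal P$ is \textit{flat} if there is an interval $\Lambda$ such that $P(\Lambda^2)>0$ and $f(y,y')$ does not depend on $y\in\Lambda$. The laws \eqref{eq:approx} are flat. So flat laws are dense, in total variation, among Pick-Freeze laws with a density.

A possibly randomized rule for choosing an MLE from $P_n$ is \textit{label-free} if it commutes in law with permutations of the cells. Any rule becomes label-free when it is applied after a uniformly random relabelling, which is then undone.

\begin{thm}\label{thm:flat}
Let $P$ be flat, $m\to\infty$ and $m\leq n^{3/4}$. Let $SI$ be $S$ or $\xi$, and let $\hP$ be chosen by a label-free rule. There is $c>0$ such that, for all large $n$,
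\[
\P\Big(SI(\hP)-SI(P_n)\geq c\sqrt{m/n}\Big)\geq c .
\]
A fortiori, the same holds with $\hSI$ in place of $SI(\hP)$.
\end{thm}

The following lemma converts a bound on a trace into a bound on an index.

\begin{lem}\label{lem:perm}
Let $V$ be a set of $k\geq2$ labels and $\sigma$ a uniformly random permutation of $V$. Let $\Pi$ be the orthogonal projector onto the vectors supported on $V$ with zero sum. For $D$ positive semidefinite and $v\in[0,1]^m$, put $w=v-\Pi v$ and $Z_v=(v\circ\sigma)^\top D(v\circ\sigma)$. Then
\[
\E Z_v=w^\top Dw+\frac{|\Pi v|^2}{k-1}\tr(\Pi D),\qquad(\E Z_v^2)^{1/2}\leq2w^\top Dw+4\tr(\Pi D).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:perm}]
We have $v\circ\sigma=w+\zeta$, where $\zeta=\Pi(v\circ\sigma)$ is centred with covariance $|\Pi v|^2\Pi/(k-1)$. This gives the mean. Let $u$ be a unit vector in the range of $\Pi$. If $v\in\{0,1\}^m$, then $u^\top\zeta$ is a sum of at most $k$ draws without replacement from $(u_i)_{i\in V}$. Convex moments do not decrease when the draws are made with replacement \cite[Theorem 4]{Hoeffding}, so $\E(u^\top\zeta)^4\leq\sum_iu_i^4+3\leq4$. By convexity this extends to all $v\in[0,1]^m$. Finally $Z_v\leq2w^\top Dw+2\zeta^\top D\zeta$. Diagonalize $\Pi D\Pi$ and apply Minkowski's inequality.
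\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Let $V$ be the set of labels of the cells contained in $\Lambda$, so that $k\geq cm$. The law of $(P_n,\hP)$ is invariant under permutations of $V$.

\medskip

\textit{Step 1: the trace.} Let $B=\Pi P_n\Pi$ and let $B_-$ be its spectral negative part. Both $\Pi D\Pi$ and $\Pi D\Pi+B=\Pi\hP\Pi$ are positive semidefinite. Taking traces on the negative eigenspace of $B$ gives
\[
\tr(\Pi D)\geq\tr B_- .
\]
Write $B=n^{-1}\sum_tB_t$, where $B_t=(a_tb_t^\top+b_ta_t^\top)/2$, $a_t=\Pi e_{I_t}$ and $b_t=\Pi e_{J_t}$. The matrix $B_t$ vanishes unless $I_t,J_t\in V$, an event of probability $\pi\geq c$. Given this event, $a_t$ and $b_t$ are independent and centred, with covariance $\Pi/k$ and squared norm $1-1/k$. Hence $\E B_t=0$, $\E B_t^2=\pi\Pi/(2k)$ and $\tr B_t^4\leq1$. Using $\tr(B_1B_2B_1B_2)\leq\tr(B_1^2B_2^2)$ and $k\leq n$, we obtain
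\[
\frac\pi{4n}\leq\E\tr B^2\leq\frac1n,\qquad\E\tr B^4\leq\frac{n+3n^2\tr\big((\E B_1^2)^2\big)}{n^4}\leq\frac2{kn^2}.
\]
Since $\E\tr B=0$, H\"older's inequality on the eigenvalues gives
\begin{equation}\label{eq:neg}
\E\tr B_-=\frac12\,\E\tr\sqrt{B^2}\geq\frac{(\E\tr B^2)^{3/2}}{2(\E\tr B^4)^{1/2}}\geq c\sqrt{\frac mn}.
\end{equation}
Also $\E(\tr B_-)^2\leq k\,\E\tr B^2\leq m/n$. By the Paley-Zygmund and Chernoff inequalities, the event
\[
\Omega=\big\{\tr B_-\geq c\sqrt{m/n}\big\}\cap\big\{\min_{j\in V}\mu_n(j)\geq c/m\big\}
\]
has probability bounded away from zero if $c$ is small enough. It is invariant under permutations of $V$.

\medskip

\textit{Step 2: the index.} For $S$, let $\mathcal V$ consist of the single vector $(y_j)_j$. For $\xi$, let it consist of the vectors $\ind_{[0,y_j]}$ with $j$ in the middle third of $V$. In both cases $|\Pi v|^2\geq ck$ for $v\in\mathcal V$. On $\Omega$, \eqref{eq:bias} shows that $SI(\hP)-SI(P_n)$ is at least $c$ times the average of $v^\top Dv$ over $\mathcal V$. Jointly with $\ind_\Omega$, this average has the same law as the average $Z$ of the $Z_v$, with $\sigma$ independent of $(P_n,\hP)$. Given $(P_n,\hP)$, Lemma \ref{lem:perm} shows that the mean of $Z$ is at least $c\tr(\Pi D)$, and that its $L^2$ norm is at most $C$ times its mean. A second application of the Paley-Zygmund inequality ends the proof.
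\end{proof}

\subsection{Rates for an inert input}

The bound above uses only that $\hP$ and $D$ are positive semidefinite. Once $m$ is polynomially larger than $n^{1/3}$, complete positivity costs more.

\begin{thm}\label{thm:rate}
Let $Y$ be uniform on $[0,1]$ and independent of $X$. Assume that $m\to\infty$ and $m\leq n^\beta$ for a fixed $\beta<1/2$. Let $SI$ be $S$ or $\xi$. For any choice of MLEs and all large $n$,
\[
c\Big(\sqrt{\frac mn}+\frac{m^2}{n\log^2m}\Big)\leq\E\big[SI(\hP)-SI(P_n)\big]\leq C\Big(\sqrt{\frac mn}+\frac{m^2}n\Big).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $\lambda=n/m^2\geq n^{1-2\beta}$. Outside an event of probability $o(1/n)$, all entries of $m^2P_n$ lie in $[1/2,2]$. This condition is invariant under relabelling. When it holds, the MLE is unique, $m\mu_n$ has entries in $[1/2,2]$, and the denominator in \eqref{eq:bias} is bounded away from zero. Apply Lemma \ref{lem:perm} with $V=\{1,\dots,m\}$, for which $Dw=0$ and $\Pi D=D$. It shows that, up to $o(1/n)$, the expectation in the statement lies between $c\,\E\tr D$ and $C\,\E\tr D$. It remains to bound $\E\tr D$.

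\medskip

\textit{Step 1: upper bound.} The uniform law belongs to $\mathcal P_m$. Bounding $\KL$ by the chi-square divergence gives $\E\kappa_n\leq m^2/n$. The squared Hellinger distance is at most $\KL$, so $(\sqrt{\tr\hP}-\sqrt{\tr P_n})^2\leq\kappa_n$. As $\E\tr P_n=1/m$,
\[
\E\tr D\leq\E\kappa_n+2\,\E\sqrt{\kappa_n\tr P_n}\leq\frac{m^2}n+2\sqrt{\frac mn}.
\]

For the lower bound, \eqref{eq:neg} gives $\E\tr D\geq c\sqrt{m/n}$. This suffices when $m\leq\lambda\log^4m$, so assume from now on that $m>\lambda\log^4m$. Put
\[
\mathcal L(R)=\sum_{i,j}P_n(i,j)\log\big(m^2R(i,j)\big).
\]

\textit{Step 2: the model can fit part of the noise.} We show that $\E\mathcal L(\hP)\geq c/\lambda$. Extend the sample to an infinite sequence, and let $\nu$ be an independent Poisson variable of mean $n/2$. The numbers $N_e$ of the first $\nu$ observations that fall on the edges $e=\{i,j\}$ are independent Poisson variables of mean $\lambda$. Let $A$ be the symmetric matrix with zero diagonal and entries $A_e=\ind_{\{N_e>\lambda\}}-\P(N_e>\lambda)$. Then
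\[
\E[A_e\nu]=\E[A_eN_e]=\E(N_e-\lambda)_+\geq c\sqrt\lambda .
\]
On $\{\nu\leq n\}$, the conditional mean of $n\langle A,P_n\rangle$, given $\nu$ and the first $\nu$ observations, is $\sum_eA_e\big(N_e+2(n-\nu)/m^2\big)$. On $\{\nu>n\}$ both quantities are at most $2\nu$ in absolute value, and $\E[\nu\ind_{\{\nu>n\}}]\to0$. Therefore
\[
\E\langle A,P_n\rangle\geq\frac cn\binom m2\Big(1-\frac2{m^2}\Big)\sqrt\lambda-o(1/n)\geq\frac c{\sqrt\lambda}.
\]

Let $\alpha=\eta/\sqrt\lambda$ for a small constant $\eta>0$, and let $k=\lceil\alpha^{-2}\rceil$. For large $n$ we have $2\leq k\leq m$. For a set $V$ of $k$ labels, let $A_V$ be the corresponding principal submatrix of $A$. The matrix $\Sigma=\alpha(A_V+\|A_V\|\,\mathrm{Id})$ is the covariance of a centred Gaussian vector $\zeta$. Its entrywise exponential equals $\E[xx^\top]$, with $x_i=\exp(\zeta_i-\Sigma_{ii}/2)$ and the expectation taken over $\zeta$. It is thus completely positive. Extend it by zeros, average over all $V$, and multiply by $(m-1)/(mk(k-1))$. The resulting completely positive matrix $R$ satisfies
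\[
m^2R(i,j)=e^{\alpha A_{ij}}\ \ (i\neq j),\qquad m^2R(i,i)\geq1,\qquad\E\tr R\leq\frac{\E e^{\alpha\|A_V\|}}{k-1}.
\]
A symmetric $k\times k$ matrix with independent centred entries in $[-1,1]$ on and above the diagonal has norm at most $C(\sqrt k+u)$ with probability at least $1-4e^{-u^2}$ \cite[Corollary 4.4.8]{Vershynin}. As $\alpha\sqrt k\leq\sqrt2$, we get $\E\tr R\leq C\alpha^2$ with $C$ absolute. Together with $\E e^{\alpha A_{ij}}\leq1+\alpha^2$, this gives $\E\|R\|_1\leq1+C\alpha^2$. Hence
\[
\E\mathcal L(\hP)\geq\E\mathcal L(R/\|R\|_1)\geq\alpha\,\E\langle A,P_n\rangle-\log\E\|R\|_1\geq\frac{c\eta-C\eta^2}\lambda,
\]
and it suffices to take $\eta$ small.

\medskip

\textit{Step 3: fitting noise requires diagonal mass.} Let $\Xi=m^2P_n-\ind\ind^\top$. The inequality $\log s\leq s-1$ gives $\mathcal L(\hP)\leq\langle\Xi,\hP\rangle$. Let $u_V$ be the uniform probability vector on $V$. The variable $nP_n(V\times V')$ is a sum of independent terms in $[0,1]$, with mean $\lambda|V||V'|$. Apply Bernstein's inequality with failure probability $2m^{-3(|V|+|V'|)}$, and recall that $\lambda\geq\log m$. A union bound shows that, with probability $1-O(m^{-4})$,
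\[
|u_V^\top\Xi u_{V'}|\leq C\sqrt{\frac{\log m}\lambda}\,\big(|V|^{-1/2}+|V'|^{-1/2}\big)\qquad\text{for all nonempty }V,V'.
\]
Let $x$ be a probability vector with ordered coordinates $x_{(1)}\geq\dots\geq x_{(m)}\geq x_{(m+1)}=0$. It is the mixture of the uniform vectors on its $j$ largest coordinates, with weights $w_j=j(x_{(j)}-x_{(j+1)})$. Moreover,
\[
\sum_jw_jj^{-1/2}=\sum_jx_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\leq|x|\sqrt{1+\log m}.
\]
On the above event we thus have $x^\top\Xi x\leq C|x|\log m/\sqrt\lambda$ for every $x$. Average over the components of $\hP$, and use $\mathcal L\leq2\log m$ off the event. With Step 2 and Jensen's inequality, this yields
\[
\frac c\lambda\leq C\log m\,\sqrt{\frac{\E\tr\hP}\lambda}+O(m^{-4}\log m).
\]
As $\lambda\leq m$, we get $\E\tr\hP\geq c/(\lambda\log^2m)$. Subtracting $\E\tr P_n=1/m<1/(\lambda\log^4m)$ completes the proof.
\end{proof}

\section{Asymptotically efficient estimators}\label{sec:eff}

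\paragraph{Maximum likelihood}
No choice of resolution makes the MLE equivalent to the empirical estimator at the parametric scale.

\begin{cor}\label{cor:never}
Let $P$ be flat and let $SI$ be $S$ or $\xi$. For every sequence $m\to\infty$, the sequence $\sqrt n\,(\hSI-SI(P_n))$ is not bounded in probability.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:never}]
If $m\leq n^{3/4}$ along a subsequence, apply Theorem \ref{thm:flat}. Otherwise apply Theorem \ref{thm:stair} with $r=2$, noting that $SI(P)<1$ because $Y\neq Y'$ almost surely.
\end{proof}

\paragraph{Empirical estimators}
The efficiency bounds of \cite{Janon,KLNR} remain valid in $\mathcal P$. Indeed, let $g$ be a finite sum of functions $h\otimes h$, with $h$ bounded and nonnegative. Since $(h\otimes h)P=\E[hM\otimes hM]$, the normalization of $(1+tg)P$ lies in $\mathcal P$ for all $t\geq0$. This path has score $g-\int g\,dP$. Such scores form a convex cone. By polarization, their span is dense among the centred symmetric functions of $L^2(P)$, which form the tangent space used in \cite{KLNR}. A convex cone is enough for the convolution and local minimax theorems \cite[Theorems 25.20 and 25.21]{vdV}. So the empirical estimators, computed on the raw outputs, are still efficient, although they ignore a valid constraint on $P$.

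\paragraph{Remaining questions}
We have not determined the limit of $\hSI$ when $m^2\sim c\,n^{1+1/r}$ with $r\geq3$, nor closed the logarithmic gap in Theorem \ref{thm:rate}. Corollary \ref{cor:never} concerns a dense set of laws, and does not exclude efficiency at some other laws. Finally, in the fine-resolution setting every MLE of $\xi$ is inconsistent, whereas our statement for $S$ covers the data-supported MLEs and the largest value $\hSI$. The smallest Sobol' index among all maximizers is not identified here.

\begin{thebibliography}{99}\small

\bibitem{BO} C. B\u{a}descu and R. O'Donnell. Lower bounds for testing complete positivity and quantum separability. arXiv:1905.01542, 2019.

\bibitem{dKP} E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. \textit{SIAM J. Optim.}, 12:875--892, 2002.

\bibitem{DKP} M. Delcourt, T. Kelly, and L. Postle. Clique decompositions in random graphs via refined absorption. arXiv:2402.17857, 2024.

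\bibitem{DH} H. Dette and F. Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.

\bibitem{DSS} H. Dette, K. F. Siburg, and P. A. Stoimenov. A copula-based non-parametric measure of regression dependence. \textit{Scand. J. Stat.}, 40:21--41, 2013.

\bibitem{Diaconis} P. Diaconis. Finite forms of de Finetti's theorem on exchangeability. \textit{Synthese}, 36:271--281, 1977.

\bibitem{GKL} F. Gamboa, T. Klein, and A. Lagnoux. Sensitivity analysis based on Cram\'er-von Mises distance. \textit{SIAM/ASA J. Uncertain. Quantif.}, 6:522--548, 2018.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Janon} A. Janon, T. Klein, A. Lagnoux, M. Nodet, and C. Prieur. Asymptotic normality and efficiency of two Sobol index estimators. \textit{ESAIM Probab. Stat.}, 18:342--364, 2014.

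\bibitem{JS} F. Joos and Z. Smith. Fractional clique decompositions in random hypergraphs. arXiv:2609.29943, 2026.

\bibitem{KW} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \textit{Ann. Math. Statist.}, 27:887--906, 1956.

\bibitem{KLNR} T. Klein, A. Lagnoux, T. M. N. Nguyen, and P. Rochet. Asymptotic efficiency for Sobol' and Cram\'er-von Mises indices under two designs of experiments. arXiv preprint, first version July 2024.

\bibitem{KRS} K. Kubjas, E. Robeva, and B. Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. \textit{Ann. Statist.}, 43:422--461, 2015.

\bibitem{Lindsay} B. G. Lindsay. The geometry of mixture likelihoods: a general theory. \textit{Ann. Statist.}, 11:86--94, 1983.

\bibitem{LY} X. Liu and X. Yuan. $A_\alpha$-matrix thresholds, Schrijver number, and the clique number. arXiv:2612.01591, 2026.

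\bibitem{MS} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \textit{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{NS} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \textit{Econometrica}, 16:1--32, 1948.

\bibitem{Sobol} I. M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \textit{Math. Modeling Comput. Experiment}, 1:407--414, 1993.

\bibitem{Spencer} J. Spencer. Counting extensions. \textit{J. Combin. Theory Ser. A}, 55:247--255, 1990.

\bibitem{Tran} T. Tran. The threshold for fractional clique decompositions of random hypergraphs, via matrix scaling. arXiv:2610.00924, 2026.

\bibitem{vdV} A. W. van der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Vershynin} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.

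\end{thebibliography}

\end{document}
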